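\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ol}{\overline}

\begin{document}

\title{Convergence of Sparsified Decentralized Learning
without a Consensus Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized training removes the parameter server. The SAPS-PSGD
algorithm of Tang, Shi and Chu saves further communication by letting
each worker average a few random coordinates with one peer. Convergence
proofs for such methods usually bound the disagreement among workers
over the whole run and then insert that bound into a descent inequality.
We give a short, self-contained proof of the main theorem on SAPS-PSGD
that skips the first stage. It has three features: 1) It examines a
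single round. The errors in the average model and in the disagreement
are orthogonal components of one matrix, so one Lipschitz inequality
cancels both. 2) It keeps the original setting of non-convex losses,
heterogeneous data and arbitrary initial models. 3) It gives the
$O(1/\sqrt{nT})$ bound at the original learning rate with equal or
smaller coefficients, once two factors missing from the printed
statement are restored. Exact examples show that the statement is false
if either factor is omitted.
\end{abstract}

\section{Introduction}
When $n$ workers train a model over slow links, communication can cost
more than computation. Decentralized stochastic gradient descent (SGD)
\cite{lian} reduces this cost by replacing global averaging with local
exchanges. With the local models as the columns of $X_t$, its update is
\begin{equation}\label{eq:update}
X_{t+1}=S_t(X_t)-\gamma G_t ,
\end{equation}
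where $S_t$ is the exchange, $\gamma>0$ is the learning rate, and $G_t$
holds the stochastic gradients. In SAPS-PSGD, proposed by Tang, Shi and
Chu \cite{saps}, the exchange touches only a random subset of the
coordinates. Their main result \cite[Theorem~2]{saps} is an explicit
$O(1/\sqrt{nT})$ bound on the mean squared gradient over $T$ rounds.

Their proof expands $X_t$ into products of masks and gossip matrices and
estimates the cross terms between all pairs of rounds. It then bounds
the local gradients and untangles two coupled sums, with the help of
three lemmas from \cite{dcd}. Shorter arguments are available for dense
exchanges, and they can be adapted to masks. The simplest that we know
\cite{lebars,liwai} bound the spread of the local gradients, absorb it
into a contracting recursion for the consensus error, solve the
recursion, and substitute the solution into a descent inequality.

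We show that the consensus error need not be bounded at all. Let $R$ be
the change in the workers' gradients caused by evaluating them at the
local models instead of the average model. The mean of $R$ biases the
step of the average model. The rest of $R$ perturbs the disagreement.
These two parts are orthogonal, so their squared norms add up to that of
$R$. With the right weight on the disagreement, the gain from the
exchange pays for this sum within the same round. This paper contributes
the following.
\begin{itemize}
\item We prove the convergence theorem by adding two one-round
inequalities and telescoping. No result on decentralized optimization is
invoked.
\item The proof allows a wider range of learning rates and gives smaller
constants than that of \cite{saps}. It covers both orders of the
gradient step and the exchange.
\item We identify two factors lost in the last substitution of
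\cite{saps}, and we show by examples that neither can be dropped.
\end{itemize}

Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:conv}
contains the entire convergence proof. Section~\ref{sec:case} treats the
printed statement. Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:end} concludes.

\section{Algorithm}\label{sec:alg}
Worker $i$ holds a model $\mathbf{x}_t^{(i)}\in\mathbb{R}^N$, which is
column $i$ of $X_t\in\mathbb{R}^{N\times n}$. The initial matrix $X_0$
is fixed and arbitrary. In round $t$ the worker draws a sample
$\xi_t^{(i)}\sim\mathcal{D}_i$ and computes
$\nabla F_i(\mathbf{x}_t^{(i)};\xi_t^{(i)})$, which is column $i$ of
$G_t$.

\subsection{Model Sparsification}
For a compression ratio $c\ge1$, put $p=1/c$ and $q=1-p$. In each round,
every coordinate is selected with probability $p$, and all workers use
the same selection. The mask $M_t\in\{0,1\}^{N\times n}$ has ones in the
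selected rows and zeros elsewhere. Its complement is $\lnot M_t$.

\subsection{Gossip Matrix}
The workers are paired by a random matching. The gossip matrix $W_t$ has
entries $1/2$ on the diagonal and at matched pairs, and zeros elsewhere.
It is therefore symmetric and doubly stochastic. With $\circ$ denoting
the entrywise product, the iteration analyzed in \cite{saps} is
\eqref{eq:update} with
\[
S_t(Y)=Y\circ\lnot M_t+(Y\circ M_t)W_t .
\]
In words, $S_t$ multiplies the selected rows by $W_t$ and leaves the
other rows alone.

\section{Convergence Analysis}\label{sec:conv}
For $Y\in\mathbb{R}^{N\times n}$ we write:
\begin{itemize}
\item $\ol Y=Y\one/n$: the mean column, where $\one\in\mathbb{R}^n$ is
the all-ones vector.
\item $Y^\perp=Y-\ol Y\one^\top$: the deviation from the mean.
\item $\|Y\|_n^2=\|Y\|_F^2/n$: the normalized Frobenius norm. For
vectors, $\|\cdot\|$ is the Euclidean norm.
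\end{itemize}
The matrices $\ol Y\one^\top$ and $Y^\perp$ are orthogonal, so
\begin{equation}\label{eq:pyth}
\|Y\|_n^2=\|\ol Y\|^2+\|Y^\perp\|_n^2 .
\end{equation}
The objective is
\[
f(\mathbf{x})=\frac1n\sum_{i=1}^n f_i(\mathbf{x}),\qquad
f_i(\mathbf{x})=\E_{\xi\sim\mathcal{D}_i}F_i(\mathbf{x};\xi).
\]
Let $f^*=\inf f>-\infty$ and $\Delta=f(\ol X_0)-f^*$.

\subsection{Assumptions}
We work under the four assumptions of \cite{saps}.
\begin{enumerate}
\item Each $\nabla f_i$ is $L$-Lipschitz.
\item The $W_t$ are i.i.d.\ doubly stochastic matrices.
\item The second largest eigenvalue $\rho$ of $\E[W_tW_t^\top]$ is less
than $1$.
\item For all $i$ and $\mathbf{x}$,
\begin{gather*}
\E\|\nabla F_i(\mathbf{x};\xi)-\nabla f_i(\mathbf{x})\|^2\le\sigma^2,\\
\frac1n\sum_{j=1}^n\|\nabla f_j(\mathbf{x})-\nabla f(\mathbf{x})\|^2
\le\zeta^2 .
\end{gather*}
\end{enumerate}
Assumption~3 is written with $W_t^\top W_t$ in \cite{saps}, which is the
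same matrix for SAPS-PSGD. With the order used here, the proof does not
need symmetry. As is implicit in \cite{saps}, the stochastic gradients
are unbiased, and $M_t,W_t,\xi_t^{(1)},\dots,\xi_t^{(n)}$ are
independent of one another and of earlier rounds.

Put $r=\sqrt{q+p\rho}\in[0,1)$. The constants of \cite{saps} are
\[
D_1=\frac{2}{(1-r)^2},\qquad D_2=\frac{2}{1-(q+p\rho^2)} .
\]

\subsection{A Useful Fact}
\begin{lemma}\label{lem:mix}
For every fixed $Y$,
\[
\ol{S_t(Y)}=\ol Y,\qquad
\E\|S_t(Y)^\perp\|_n^2\le r^2\|Y^\perp\|_n^2 .
\]
\end{lemma}
\begin{proof}
Write a row of $Y$ as $a\one^\top+\mathbf{z}$ with $\mathbf{z}\one=0$.
With probability $q$ it is unchanged. Otherwise it becomes
$a\one^\top+\mathbf{z}W_t$, and $\mathbf{z}W_t\one=0$, so its mean is
still $a$. The matrix $\E[W_tW_t^\top]$ is symmetric and stochastic, so
$\one$ is an eigenvector for its largest eigenvalue. Hence
\[
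q\|\mathbf{z}\|^2+p\,\E\|\mathbf{z}W_t\|^2\le(q+p\rho)\|\mathbf{z}\|^2 .
\]
Now sum over the rows.
\end{proof}

\subsection{One-Round Analysis}
Define a nonnegative potential and a constant by
\begin{align*}
\Phi(X)&=\frac2\gamma\big(f(\ol X)-f^*\big)
+\frac{L^2}{1-r}\|X^\perp\|_n^2,\\
C&=\frac{L\gamma\sigma^2}{n}+\frac{L^2\gamma^2\sigma^2}{1-r}
+D_1L^2\gamma^2\zeta^2 .
\end{align*}

\begin{theorem}\label{thm:general}
Let Assumptions 1--4 hold and let $D_1L^2\gamma^2\le1$. Then for every
$T\ge1$,
\begin{equation}\label{eq:general}
\sum_{t=0}^{T}\E\|\nabla f(\ol X_t)\|^2\le\Phi(X_0)+TC .
\end{equation}
\end{theorem}
\begin{proof}
Condition on the rounds before $t$, and write $X=X_t$, $X_+=X_{t+1}$ and
$\mathbf{g}=\nabla f(\ol X)$. Split $G_t=Z+R+U$, where $Z$ and $R$ have
columns
\[
Z^{(i)}=\nabla f_i(\ol X),\qquad
R^{(i)}=\nabla f_i(\mathbf{x}_t^{(i)})-\nabla f_i(\ol X).
\]
Then $\ol Z=\mathbf{g}$ and $\|Z^\perp\|_n\le\zeta$. The noise $U$ is
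independent of $S_t$ and has independent centered columns, so
$\E\|\ol U\|^2\le\sigma^2/n$ and $\E\|U^\perp\|_n^2\le\sigma^2$. By
\eqref{eq:pyth} and Assumption~1,
\begin{equation}\label{eq:key}
\|\ol R\|^2+\|R^\perp\|_n^2=\|R\|_n^2\le L^2\|X^\perp\|_n^2 .
\end{equation}

\emph{The mean.} Lemma~\ref{lem:mix} gives
$\ol X_+=\ol X-\gamma(\mathbf{g}+\ol R+\ol U)$. Since $f$ is $L$-smooth
and $L\gamma\le1$,
\begin{align}
&\frac2\gamma\big(\E f(\ol X_+)-f(\ol X)\big)\notag\\
&\quad\le-2\langle\mathbf{g},\mathbf{g}+\ol R\rangle
+\|\mathbf{g}+\ol R\|^2+\frac{L\gamma\sigma^2}{n}\notag\\
&\quad=-\|\mathbf{g}\|^2+\|\ol R\|^2+\frac{L\gamma\sigma^2}{n}.
\label{eq:mean}
\end{align}

\emph{The deviation.} We have
\[
X_+^\perp=S_t(X)^\perp-\gamma R^\perp-\gamma Z^\perp-\gamma U^\perp .
\]
The last term is centered and independent of the others, so it adds at
most $\gamma^2\sigma^2$ to the second moment. To the first three terms
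apply convexity of $\|\cdot\|_n^2$ with weights
$r,\frac{1-r}2,\frac{1-r}2$, and then Lemma~\ref{lem:mix}. (If $r=0$,
the first term vanishes almost surely and is omitted.) This gives
\begin{equation}\label{eq:dev}
\begin{split}
\E\|X_+^\perp\|_n^2\le{}&r\|X^\perp\|_n^2+\gamma^2\sigma^2\\
&+\frac{2\gamma^2}{1-r}\big(\|R^\perp\|_n^2+\zeta^2\big).
\end{split}
\end{equation}

\emph{The sum.} Subtract $\|X^\perp\|_n^2$ from both sides of
\eqref{eq:dev}, multiply by $L^2/(1-r)$, and add \eqref{eq:mean}. The
coefficient of $\|R^\perp\|_n^2$ becomes $D_1L^2\gamma^2\le1$, so
\begin{align*}
\E\Phi(X_+)-\Phi(X)\le{}&-\|\mathbf{g}\|^2+C\\
&+\big[\|\ol R\|^2+\|R^\perp\|_n^2-L^2\|X^\perp\|_n^2\big].
\end{align*}
The bracket is at most $0$ by \eqref{eq:key}. Taking full expectations
and telescoping,
\[
\sum_{t=0}^{T-1}\E\|\nabla f(\ol X_t)\|^2+\E\Phi(X_T)\le\Phi(X_0)+TC .
\]
Finally, $\Phi(X_T)\ge\|\nabla f(\ol X_T)\|^2$, because every
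$\mathbf{x}$ satisfies
$f^*\le f(\mathbf{x}-\gamma\nabla f(\mathbf{x}))
\le f(\mathbf{x})-\frac\gamma2\|\nabla f(\mathbf{x})\|^2$.
\end{proof}

\subsection{Convergence Rate}
It remains to insert the learning rate chosen in the proof of
\cite[Theorem~2]{saps}, namely
\begin{equation}\label{eq:lr}
\gamma=\frac{1}{2\sqrt{3D_1}\,L+\sigma\sqrt{T/n}} .
\end{equation}
The next statement is that theorem, with the two restored factors in
boxes.

\begin{theorem}\label{thm:main}
Let Assumptions 1--4 hold with $\sigma>0$, let $T\ge1$, and choose
$\gamma$ by \eqref{eq:lr}. Then
\begin{align}
&\frac1T\sum_{t=1}^T\E\|\nabla f(\ol X_t)\|^2
\le\frac{6\sigma\Delta+3\,\boxed{L}\,\sigma}{2\sqrt{nT}}\notag\\
&\qquad+\frac{6\sqrt3\,\boxed{\sqrt{D_1}}\,L\Delta+2L^2D_1n}{T}
+\frac{3L^2D_1n\zeta^2}{\sigma^2T}\notag\\
&\qquad+\frac{2L^2D_2\|X_0-\ol X_0\one^\top\|_F^2}{nT}.
\label{eq:main}
\end{align}
\end{theorem}
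\begin{proof}
We have $D_1L^2\gamma^2\le1/12$ and $\gamma\sigma\le\sqrt{n/T}$. By
Theorem~\ref{thm:general}, the left side is at most
\begin{multline}\label{eq:sharp}
\frac{2\sigma\Delta+L\sigma}{\sqrt{nT}}
+\frac{4\sqrt{3D_1}\,L\Delta}{T}+\frac{L^2n}{(1-r)T}\\
+\frac{L^2D_1n\zeta^2}{\sigma^2T}
+\frac{L^2\|X_0^\perp\|_F^2}{(1-r)nT}.
\end{multline}
Compare term by term, using $1/(1-r)\le D_1/2$ and
\[
\frac1{1-r}=\frac{(1+r)(1+\rho)}{p(1-\rho^2)}\le2D_2 .\qedhere
\]
\end{proof}

\noindent\textbf{Remark 1.} The boxed factors also arise in the argument
of \cite{saps}. Its final estimate contains $2\Delta/\gamma$ and
$L\gamma T\sigma^2/n$ and is multiplied by $3/(2T)$. Substituting
\eqref{eq:lr} produces $\sqrt{D_1}$ from the first term and $L$ from the
second. That estimate controls $\|\nabla f(\ol X_t)\|$ only when
$D_1L^2\gamma^2<1/6$, whereas Theorem~\ref{thm:general} allows
$D_1L^2\gamma^2\le1$.

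\smallskip
\noindent\textbf{Remark 2.} The pseudo-code of \cite{saps}, unlike its
analysis, takes the gradient step before the exchange, so that
$X_{t+1}=S_t(X_t-\gamma G_t)$. The mean evolves as before, and
Lemma~\ref{lem:mix} gives
\[
\E\|X_+^\perp\|_n^2\le
\|rX^\perp-r\gamma R^\perp-r\gamma Z^\perp\|_n^2+r^2\gamma^2\sigma^2 .
\]
The same three weights yield \eqref{eq:dev}. Both theorems therefore
hold for this order too.

\section{Case Study}\label{sec:case}
The printed version of Theorem~\ref{thm:main} omits the boxed factors,
and its only condition on the learning rate is $3D_1L^2\gamma<1$. This
section shows that each of our three changes is needed. It plays no part
in the convergence proof.

\subsection{Setting}
Take $N=1$, $n=2$ and $W_t=\one\one^\top/2$, so that $\rho=0$. Let
$F_i(x;\xi)=Lx^2/2+\xi x$, where $\xi=\pm\sigma$ with equal probability,
and start both workers at the same point. Assumptions 1--4 hold with
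$\zeta=0$, and $X_0^\perp=0$. Put $h=L\gamma$ and $a=(1-h)^2$. The
exchange preserves the mean, so $e_t=\E|f'(\ol X_t)|^2$ satisfies
\begin{equation}\label{eq:exact}
e_0=2L\Delta,\qquad e_{t+1}=ae_t+h^2\sigma^2/2 .
\end{equation}
The left side of \eqref{eq:main} is $Q=\frac1T\sum_{t=1}^Te_t$.

\subsection{The Learning Rate}
Fix $\Delta>0$, and take $T$ so large that the right side of
\eqref{eq:main} is less than $2L\Delta$. As $\gamma\to0$ we have
$Q\to2L\Delta$. An upper bound on $\gamma$ is therefore not enough, and
a choice such as \eqref{eq:lr} must be part of the statement.

\subsection{The Factor $L$}
Take $L=16$, $\Delta=1/2$, $\sigma=\sqrt2$ and any fixed $c$. Without
the boxed $L$, the right side of \eqref{eq:main} is $3/\sqrt T+O(1/T)$.
Suppose this bounded $Q$ along a sequence $T\to\infty$, with any
learning rates depending on $T$. If $h\ge2$ then $Q\ge16$, so eventually
$h<2$. Solving \eqref{eq:exact} gives
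\[
Q=16A+\frac{h}{2-h}(1-A),\qquad A=\frac1T\sum_{t=1}^Ta^t\ge a^T .
\]
Since $Q\to0$, we get $A\to0$, $a^T\to0$ and $h\to0$. Thus
$A=(1+o(1))/(2hT)$, and
\[
Q=(1+o(1))\Big(\frac8{hT}+\frac h2\Big)\ge\frac{4-o(1)}{\sqrt T},
\]
a contradiction. For large $T$, the bound without this factor fails at
every constant learning rate.

\subsection{The Factor $\sqrt{D_1}$}
Take $L=\sigma=1$, $T=12$ and $c=100$. Then $1-r\le0.01$ and
$D_1\ge2\cdot10^4$. Both \eqref{eq:lr} and the printed condition force
$\gamma<1/240$. Hence $a^t\ge1-24\gamma\ge0.9$ for $t\le12$, and
$Q\ge1.8\Delta$. Without the boxed $\sqrt{D_1}$, the coefficient of
$\Delta$ in \eqref{eq:main} is $3/\sqrt{24}+\sqrt3/2<1.5$. The other
terms do not depend on $\Delta$. For large $\Delta$, the bound without
this factor fails at all of these learning rates.

\section{Related Work}\label{sec:related}
The order of the rate is known, and the individual inequalities above
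are standard. Our contribution is to combine them through
\eqref{eq:key}, a cancellation that we have not seen in earlier proofs
of this rate.

\textbf{Consensus Bounds.} Lian et al.\ \cite{lian} proved linear
speedup for non-convex decentralized SGD, and \cite{dcd,saps} follow
their scheme. Koloskova et al.\ \cite{unified} allow changing topologies
under weaker noise assumptions. They use a descent lemma, a consensus
recursion and a further lemma to resolve that recursion. Yu et al.\
\cite[Lemma~2]{yu} bound the spread of the local gradients without
reference to $\|\nabla f\|$, and our use of $Z^\perp$ rests on the same
centering idea. The closest arguments are those of Le Bars et al.\
\cite[Lemma~3]{lebars} and Li and Wai \cite{liwai}, who control the
consensus error by a recursion of its own. They estimate the gradient
mismatch separately for descent and for consensus. We leave its two
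components unestimated until they are added. This removes the spread
estimate, its absorption into the contraction factor, and the solution
of the recursion. Takezawa et al.\ \cite{takezawa} refine the consensus
analysis for a fixed matrix to use its whole spectrum, which we do not
attempt.

\textbf{Potential Functions.} Inequality \eqref{eq:mean} is the usual
descent step \cite{ghadimi}, in the form used in \cite{lian}. Adding a
weighted error to the objective is also a familiar device. It appears in
decentralized gradient descent \cite{zeng}, in error feedback
\cite{ef21}, and in recent analyses of other decentralized methods
\cite{chen,alghunaim,acs}. In particular, \cite{alghunaim,acs} give
one-step Lyapunov analyses of gradient tracking based on the split into
mean and disagreement.

\textbf{Randomized Gossip.} Lemma~\ref{lem:mix} is the second-moment
calculation of Boyd et al.\ \cite{boyd}, applied row by row as in
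\cite{saps}. Its factor $q+p\rho$ is attained by an eigenvector for
$\rho$, so for $\rho>0$ it cannot be replaced by the factor $q+p\rho^2$
of \cite[Lemma~2]{saps}. Theorem~\ref{thm:main} nevertheless holds with
the original $D_2$.

\section{Conclusion}\label{sec:end}
We proved the convergence theorem for SAPS-PSGD, in its corrected form,
by following one potential through one round. The gradient mismatch
splits into two orthogonal parts, and the contraction of the exchange
cancels their sum. The proof needs no products of random matrices and no
bound on the accumulated consensus error. It also yields the sharper
estimate \eqref{eq:sharp} under the same assumptions.

\end{document}
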